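# The Optimal Payoff Against the Hedge Algorithm in Zero-Sum Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** An opponent who knows that a machine learns by the Hedge algorithm can earn more than the value $v$ of a repeated zero-sum game. The optimal play is known for $2\times2$ games, where it has a short period. For general games, the extra payoff has been determined only up to constant factors. In this paper, we prove that in every nondegenerate game, the optimal payoff over $T$ stages with learning rate $\eta$ is
$$vT+K/\eta+c(A)\,\eta T+o(1/\eta+\eta T).$$
Here $K$ is a relative entropy and $c(A)$ is the value of a variational problem that involves neither $T$ nor $\eta$. We then show that the $2\times2$ case is exceptional: in almost every game, optimal play lets Hedge rest only at a pure strategy or at an even mixture of two actions. We solve rock-paper-scissors up to an additive constant at the usual learning rate, using a cycle of $\Theta(\sqrt T)$ stages. Finally, in large random games, $c(A)$ tends to the constant in the worst-case regret bound of Hedge.

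**Key Words:** Dynamic games, Opponent exploitation, Hedge algorithm, Optimal control

## 1 Introduction

Learning algorithms now take part in many repeated interactions, and their update rules are often public. An informed opponent can therefore predict them and plan against them. How much can this opponent gain, and how does the system behave under the best plan? The Hedge algorithm [7] in a zero-sum game is the basic test case.

For general-sum games, Braverman et al. [4] and Deng et al. [6] showed that planning can bring a gain linear in the horizon, and Assos et al. [3] proved that it is computationally hard. In a zero-sum game with $n$ rows and entries in $[-1,1]$, the payoff in excess of $vT$ is at most the regret bound $\ln n/\eta+\eta T/2$ [5]. The problem is to find how much of this amount a given game allows.

Guo and Mu [11] proved that in integer $2\times2$ games, the myopic best response drives the system into a cycle whose period does not depend on $T$. In [12], they showed that the optimal play has the same period, apart from a short final segment. Guo, Mu and Yang [13] extended the periodicity of myopic play to rational games with an interior equilibrium. Anagnostou and Lambrou [1] found rotating schemes for an adversary with a unit loss budget.

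For arbitrary matrices, Assos, Dagan and Daskalakis [2] solved the problem against the continuous-time learner. They showed that discrete time adds at most $\eta T/2$, and at least $\Omega(\eta T)$ under a condition on the game. Su and Vlatakis-Gkaragkounis [15, 16] extended such bounds to other regularizers and to pure actions, and obtained $\eta T/\mathrm{poly}(n,m)$ in random $n\times m$ games. These works leave the leading constant and the shape of optimal play open.

In this paper, we obtain four results.

1. We determine the optimal payoff up to $o(1/\eta+\eta T)$ in every nondegenerate game (Theorem 2).
2. In almost every game, optimal play does not let Hedge rest, except near a pure strategy or an even mixture of two actions (Theorem 5). In particular, myopic play loses $\Omega(\eta T)$ unless the equilibrium is pure.
3. In rock-paper-scissors, the optimal payoff is $(0.3642\ldots)\eta T+O(1+\eta^2T)$. Myopic and short-periodic plays cannot exceed the coefficient $1/3$ (Theorem 9).
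4. In large random games, $c(A)\to1/2$, the largest possible value. For uniform entries, this is three times the myopic coefficient (Theorem 11).

Section 2 sets up the problem and Section 3 reduces it to a problem about paths. Sections 4 to 7 prove the four results, and Section 8 lists open questions.

## 2 Problem Formulation

Player X has $n$ actions and player Y has $m$ actions. Their sets of mixed strategies are $\mathcal X$ and $\mathcal Y$. The real matrix $A=(a_{ij})$, with columns $a_1,\dots,a_m$, gives the loss of X and the payoff of Y. We write $|\cdot|$ for the $\ell_1$ norm, and compare vectors coordinatewise.

A *play* is a sequence $y_1,\dots,y_T$ of pure strategies of Y. Player X answers with
$$x_{i,t}\propto\exp\Big(-\eta\sum_{\tau<t}(Ay_\tau)_i\Big).$$
The cumulative expected payoff of the play is $U=\sum_t x_t^{\top}Ay_t$, and $V$ is its maximum over all plays. The *myopic play* maximizes $x_t^\top Ay_t$ at every stage. It earns at least $vT$, so $V\ge vT$.

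We fix $A$, put $L=\eta T$, and consider the regime
$$\eta\to0,\qquad L\to\infty .$$
This includes the usual choice $\eta\asymp T^{-1/2}$. Implied constants may depend on $A$.

For a nonzero $z\in\mathbb R^m_+$, let $B(z)=\arg\min_i(Az)_i$. A vector $z$ *ties* a set $S$ of rows if $Az$ is constant on $S$.

**Definition.** The game is *nondegenerate* if, for every nonzero $z\ge0$, the vector $\mathbf 1$ and the columns $a_j$, $j\in\operatorname{supp}z$, restricted to $S=B(z)$, span $\mathbb R^S$. It is in *general position* if $[A_{S,J}\ \ \mathbf 1]$ is nonsingular whenever $|S|=|J|+1$.

Almost every matrix is in general position, as are the $2\times 2$ games of [11] and rock-paper-scissors. In general position,
$$\text{if a nonzero } z\ge0\text{ ties }S,\text{ then }|S|\le|\operatorname{supp}z|, \tag{1}$$
since otherwise $z$ would give a kernel vector of one of these matrices. Hence general position implies nondegeneracy.

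In a nondegenerate game, X has a unique optimal strategy $x^*$. Indeed, let $y^*$ be optimal for Y. The difference of two optimal strategies of X is supported on $B(y^*)$. It is orthogonal to $\mathbf 1$ and to the columns in $\operatorname{supp}y^*$, so it is zero. We assume nondegeneracy from now on, and put
$$K=\sum_i x_i^*\ln(nx_i^*).$$

## 3 Method: Paths in the Space of Action Counts

For $N\in\mathbb R^m$, define
$$x_i(N)=\frac{e^{-(AN)_i}}{\sum_{i'}e^{-(AN)_{i'}}},\qquad \Phi(N)=-\ln\Big(\frac1n\sum_i e^{-(AN)_i}\Big).$$
Then $x_t=x(\eta\sum_{\tau<t}y_\tau)$. Let $q_j(x)$ be the variance of $a_j$ under $x$, and let
$$\kappa_x(a,b,c)=\sum_i x_i(a_i-x^\top a)(b_i-x^\top b)(c_i-x^\top c)$$
for vectors $a,b,c\in\mathbb R^n$. Writing $\partial_j=\partial/\partial N_j$, we have
$$\partial_j\Phi=x^\top a_j,\qquad \partial_j^2\Phi=-q_j,\qquad \partial_lq_j=-\kappa_x(a_j,a_j,a_l). \tag{2}$$
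Every derivative of $\Phi$ of positive order is bounded. Taking logarithms in the formula for $x(N)$ gives
$$\Phi(N)=x^{*\top}AN+K-\mathrm{KL}(x^*\|x(N)). \tag{3}$$
In particular, $\Phi(N)\le v|N|+K$ for $N\ge0$.

A *path* is a Lipschitz curve in $\mathbb R^m$ with nondecreasing coordinates. We parametrize it by $\ell_1$ length, so that $\dot N\in\mathcal Y$. Its *reward* is
$$R(N)=\frac12\int\sum_jq_j(x(N))\,dN_j .$$
The reward is nonnegative and at most a constant times the length. The *path of a play* is the polygon that starts at $0$ and has edges $\eta y_1,\dots,\eta y_T$.

**Lemma 1.**

(i) *If $N$ is the path of a play, then $U=\Phi(N(L))/\eta+R(N)+O(\eta^2T)$.*

(ii) *For every path $N$ of length $L$ starting at $0$, some play has $U=\Phi(N(L))/\eta+R(N)+O(1+\eta^2T)$.*

(iii) *For plays with $U\ge vT$, every limit point of $N(L)/L$ is optimal for Y.*

*Proof.* (i) By (2) and Taylor's formula,
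$$x(N)^\top a_j=\frac{\Phi(N+\eta e_j)-\Phi(N)}{\eta}+\frac\eta2q_j(x(N))+O(\eta^2).$$
The middle term is the reward of the edge, up to $O(\eta^2)$. Sum over the stages.

(ii) At stage $t$, choose the action $j$ with the largest deficit $N_j(\eta t)/\eta-\#\{\tau<t:y_\tau=e_j\}$. These deficits sum to $1$, so the chosen one is positive. By induction, after each stage the deficits exceed $-1$ and sum to $0$. The path $\tilde N$ of this play is thus within $O(\eta)$ of $N$, and the terms $\Phi/\eta$ differ by $O(1)$. Moreover,
$$2R(\tilde N)-2R(N)=\sum_j\int\big(q_j(x(\tilde N))-q_j(x(N))\big)d\tilde N_j+\sum_j\int q_j(x(N))\,d(\tilde N_j-N_j).$$
After integrating the last term by parts, both terms are $O(\eta(1+L))$. Now apply (i).

(iii) Since $\Phi(N)\le\min_i(AN)_i+\ln n$, part (i) gives $\min_i(AN(L))_i\ge vL-O(1+\eta L)$. □

**Remark.** If Y may use mixed stage strategies, then (i) holds with "$\le$", because the variance of $Ay$ is at most $\sum_jy_jq_j$. By (ii), mixing raises the optimum by only $O(1+\eta^2T)$.

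The ingredients of Lemma 1 are known. The split into a potential and a variance term appears in [2, 8, 15], and cumulative rounding in [16, 17]. Our task is to maximize the resulting functional.

## 4 The Optimal Payoff

A long path has two scales. On scale $L$, it moves between the cones on which $B$ is constant, as in the control problem of [6]. On scale $1$, it can drive Hedge around a loop among the rows that currently lead.

For a set $S$ of rows, let $x^S$ and $R_S$ be defined as $x$ and $R$, but using only the rows in $S$.

**Definition.** A *phase* $(z,\gamma,w)$ consists of a nonzero $z\ge0$, a path $\gamma$ whose coordinates outside $\operatorname{supp}z$ vanish, and a number $w>0$. With $S=B(z)$, the displacement $d$ of $\gamma$ must satisfy $B(z+wd)=S$. The *gain* of the phase is $wR_S(\gamma)$.

A *schedule* is a finite list of phases with
$$z_p+w_pd_p\le z_{p+1}\qquad(p=1,\dots,M),$$
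where $z_{M+1}$ is an optimal strategy of Y. Let $c(A)$ be the supremum of the total gain over all schedules.

In a phase, $d$ ties $S$, so $x^S$ makes a closed loop along $\gamma$. Also, $B=S$ on the whole segment $[z,z+wd]$. The constant $c(A)$ is finite because $\sum_pw_p|d_p|\le1$.

**Theorem 2.** *In every nondegenerate game,*
$$V=vT+\frac K\eta+c(A)\,\eta T+o\Big(\frac1\eta+\eta T\Big).$$

We establish the two bounds separately.

**Lemma 3.** *Fix a schedule of total gain $G$ and $\varepsilon\in(0,1)$. For large $L$, there is a path $N$ of length $L$ starting at $0$ with*
$$R(N)\ge(1-\varepsilon)GL-O(1),\qquad \Phi(N(L))\ge vL+K-\varepsilon .$$
*The implied constant may depend on the schedule.*

*Proof.* Put $y^*=z_{M+1}$ and $S=B(y^*)\supseteq\operatorname{supp}x^*$. By nondegeneracy, every positive distribution on $S$ equals $x^S(b)$ for some $b$ supported on $\operatorname{supp}y^*$. Choose $b$ with $\mathrm{KL}(x^*\|x^S(b))<\varepsilon$. The path will end at
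$$N(L)=(L-\mathbf 1^\top b)\,y^*+b .$$
Then $x(N(L))\to x^S(b)$ and $x^{*\top}AN(L)=vL$, so (3) gives the second inequality.

Fix $1-\varepsilon<r_1<\dots<r_{M+1}=1$. For each $p\le M$, start at $r_pLz_p+\gamma_p(0)$ and concatenate $\lfloor r_pLw_p\rfloor$ translates of $\gamma_p$. Consider the vector from the end of this piece to the start of the next one, or to $N(L)$ if $p=M$. It vanishes outside $\operatorname{supp}z_{p+1}$, and on this support it is at least $(r_{p+1}-r_p)Lz_{p+1}-O(1)$. It is therefore nonnegative for large $L$, as is the first starting point. Joining the pieces by segments gives a path from $0$.

Piece $p$ stays within $O(1)$ of the segment $r_pL[z_p,z_p+w_pd_p]$, so the rows outside $S_p=B(z_p)$ have weight $e^{-\Omega(L)}$. Since $z_p$ and $d_p$ tie $S_p$, each translate has reward $R_{S_p}(\gamma_p)+O(e^{-\Omega(L)})$. The joining segments have nonnegative reward. □

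**Lemma 4.** *Let $N^k$ be paths from $0$ of lengths $L_k\to\infty$, such that $N^k(L_k)/L_k$ tends to an optimal strategy $y^*$. Then $\limsup R(N^k)/L_k\le c(A)$.*

*Proof.* Take a subsequence that attains the upper limit. By the Arzelà–Ascoli theorem, we may assume that, uniformly for $\tau\in[0,1]$,
$$N^k(L_k\tau)/L_k\to z(\tau),\qquad R(N^k|_{[0,L_k\tau]})/L_k\to\rho(\tau).$$
Both limits are Lipschitz and nondecreasing, $|z(\tau)|=\tau$, and $z(1)=y^*$. We must show that $\rho(1)\le c(A)$.

Call $\tau\in(0,1)$ *good* if $y=\dot z(\tau)$ exists, is supported on $J=\operatorname{supp}z(\tau)$, and ties $S=B(z(\tau))$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence almost every $\tau$ is good.

*Step 1: extracting a phase.* Fix a good $\tau$ and let $h\downarrow0$. On $[\tau,\tau+h]$, the rows outside $S$ exceed the minimum of $Az$ by a positive margin. Choose $k=k(h)$ large enough. The restriction $\gamma'$ of $N^k$ to $[L_k\tau,L_k(\tau+h)]$ then has displacement $L_k(hy+o(h))$, and
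$$R_S(\gamma')/L_k=\rho(\tau+h)-\rho(\tau)+o(h).$$

For each $j\notin J$, nondegeneracy gives a vector $f_j$ supported on $J$ such that $f_j-e_j$ ties $S$. Adding a multiple of $z(\tau)$ makes $f_j\ge0$. Let $\Pi$ be the linear map that fixes $e_j$ for $j\in J$ and sends $e_j$ to $f_j$ otherwise.

Then $\Pi\gamma'$ is a path with the same trajectory of $x^S$ as $\gamma'$. It retains all the reward that $\gamma'$ collects from the columns in $J$. The other columns account for length $L_k\,o(h)$, so
$$R_S(\Pi\gamma')\ge R_S(\gamma')-L_k\,o(h).$$

The displacement of $\Pi\gamma'$ is $L_k(hy+e)$, where $e=o(h)$ is supported on $J$. Put $\mu=|e|/\min_{j\in J}z_j(\tau)$, and append a segment with displacement $L_k(\mu z(\tau)-e)\ge0$. Call the resulting path $\gamma$, and set $w=1/L_k$. Then $wd=hy+\mu z(\tau)$ ties $S$. For small $h$, the triple $(z(\tau),\gamma,w)$ is thus a phase, with gain at least $\rho(\tau+h)-\rho(\tau)-o(h)$.

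*Step 2: assembling a schedule.* Fix $\varepsilon\in(0,1)$ and put $s(\tau)=1-\varepsilon+\varepsilon\tau$. Replace the phase by $(s(\tau)z(\tau),\gamma,s(\tau)w)$. For small $h$,
$$s(\tau)\big(z(\tau)+wd\big)\le s(\tau+h)\,z(\tau+h).$$
Indeed, outside $J$ the left side vanishes, and on $J$ the difference is at least $\varepsilon hz(\tau)-o(h)$. For small $h$, the new gain is at least $(1-\varepsilon)(\rho(\tau+h)-\rho(\tau))-\varepsilon h$.

By Vitali's covering theorem, finitely many disjoint intervals $[\tau,\tau+h]$ of this kind cover $[0,1]$ up to measure $\varepsilon$. The function $sz$ is nondecreasing and ends at $y^*$, so their phases form a schedule. Its gain is at least $\rho(1)-O(\varepsilon)$. □

*Proof of Theorem 2.* Note that $1+\eta^2T=o(L)$. Lemmas 3 and 1(ii) give the lower bound. For the upper bound, apply Lemma 1(i) to an optimal play. We have $\Phi(N(L))\le vL+K$ by (3). Along any subsequence on which $N(L)/L$ converges, Lemmas 1(iii) and 4 give $R(N)\le c(A)L+o(L)$. □

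The proof also describes near-optimal play. For each accuracy, one schedule serves all large $T$, and only the numbers of repetitions of its loops change.

**Example 4.1.** Consider the $2\times2$ games of [11], with $\Delta_j=a_{1j}-a_{2j}$. Here $q_j=x_1x_2\Delta_j^2\le\Delta_j^2/4$ and $\sum_jy_j^*\Delta_j^2=|\Delta_1\Delta_2|$. Therefore
$$c(A)=|\Delta_1\Delta_2|/8 .$$
This value is approached by one phase, with $z=\varepsilon y^*$, $w=1-\varepsilon$, and $\gamma$ the segment from $0$ to $y^*$. Along it, Hedge rests at $(\frac12,\frac12)$.

## 5 Failure of Short Periodicity

Example 4.1 suggests steering Hedge to a favorable strategy and holding it there. We show that this is almost never optimal outside the finite set
$$\mathcal C=\{(e_i+e_{i'})/2:\ 1\le i\le i'\le n\}.$$

Given $\delta,\varepsilon>0$, consider a window of stages $t,\dots,t+k-1$, and put $r=k\eta$. The window is *idle* if $\operatorname{dist}(x_t,\mathcal C)\ge\delta$ and $|x_s-x_t|\le\varepsilon r$ for $t\le s\le t+k$.

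**Theorem 5.** *Almost every $A$ has the following property. Let $\delta>0$, and let $\varepsilon>0$ be small enough in terms of $A$ and $\delta$. If a play has $W$ disjoint idle windows of $k$ stages, where $r=k\eta\le\varepsilon$, then*
$$U\le V-\varepsilon r^2W+O(1+\eta^2T).$$

For $\eta\asymp T^{-1/2}$ and $r$ close to $\varepsilon$, the horizon contains $\Theta(\sqrt T)$ windows. In an optimal play, only $O(1)$ of them are idle.

The proof reorders the actions inside an idle window, in the spirit of the Goh condition of optimal control [9]. Define
$$g_i(x,y)=-x_i\big((Ay)_i-x^\top Ay\big),\qquad \Omega_{lj}(x)=\kappa_x(a_l,a_l,a_j)-\kappa_x(a_j,a_j,a_l).$$
The vector $g(x,y)$ is the velocity of $x(N)$ when $\dot N=y$. It vanishes exactly when $y$ ties $\operatorname{supp}x$.

**Lemma 6.** *For almost every $A$, if $x\in\mathcal X$ and $y\in\mathcal Y$ satisfy $g(x,y)=0$ and $\Omega_{lj}(x)=0$ for all $l,j\in\operatorname{supp}y$, then $x\in\mathcal C$.*

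*Proof.* Assume general position. Let $S=\operatorname{supp}x$ and suppose that $s=|S|\ge2$. Replace $y$ by a vertex of the polytope of strategies that tie $S$ and vanish outside $\operatorname{supp}y$. Its support $J$ has at most $s$ elements, and hence exactly $s$ by (1).

Suppose first that $S=\{1,2\}$ and $J=\{l,j\}$. Then
$$\Omega_{lj}(x)=x_1x_2(x_2-x_1)\Delta_l\Delta_j(\Delta_l-\Delta_j),\qquad\Delta_l\Delta_j<0 .$$
Thus $x_1=x_2$. Any other pair of rows is treated in the same way.

Now let $s\ge3$ and $D=A_{S,J}$. The matrix $[D\ \ \mathbf 1]$ has rank $s$. Hence the system $Dy=v'\mathbf 1$, $\mathbf 1^\top y=1$ in the unknowns $(y,v')$ is nonsingular, and $y$ is a rational function of $D$. The same rank condition shows that the quadratic function $F=\sum_jy_jq_j$ is strictly concave on the affine hull of the simplex on $S$. It also shows that the directions $g(x,e_l)$, $l\in J$, span the tangent space of this simplex.

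The derivative of $F$ at $x$ in direction $g(x,e_l)$ is
$$-\sum_jy_j\kappa_x(a_j,a_j,a_l)=-\sum_jy_j\kappa_x(a_l,a_l,a_j)=-\kappa_x(a_l,a_l,Ay)=0 .$$
So $x$ is the unique critical point of $F$, and it too is rational in $D$. Number the columns of $D$ from $1$ to $s$. The condition $\Omega_{12}(x)=0$ then says that a fixed rational function of $D$ vanishes.

This function is not identically zero. Take the columns $e_j-e_{j+1}$, with indices modulo $s$. Both linear systems are nonsingular, $x$ and $y$ are uniform by symmetry, and $\Omega_{12}=2/s$. The exceptional matrices therefore form a null set for each of the finitely many pairs $(S,J)$. □

*Proof of Theorem 5.* By Lemma 6 and compactness, there is $\beta>0$ such that
$$|g(x,y)|+\max_{l,j}y_ly_j|\Omega_{lj}(x)|\ge2\beta\qquad\text{whenever }\operatorname{dist}(x,\mathcal C)\ge\delta .$$
Take an idle window. Put $x=x_t$, and write the displacement of its path as $ry$. Since $x_{t+k}-x_t=rg(x,y)+O(r^2)$, we have $|g(x,y)|=O(\varepsilon)$. For small $\varepsilon$, some pair thus satisfies $y_ly_j|\Omega_{lj}(x)|\ge\beta$.

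Along this piece of the path, $x(N)$ stays within $\varepsilon r+O(\eta^2)=O(\varepsilon r)$ of $x$. Its reward is therefore $\frac r2\sum_jy_jq_j(x)+O(\varepsilon r^2)$.

Replace the piece by the segments $ry_je_j$, taken in some order $\prec$ of the columns. Write $\kappa_{jjl}=\kappa_x(a_j,a_j,a_l)$. By (2), the new reward is
$$\frac r2\sum_jy_jq_j(x)-\frac{r^2}2\Big[\frac12\sum_jy_j^2\kappa_{jjj}+\sum_{l\prec j}y_ly_j\kappa_{jjl}\Big]+O(r^3).$$
The bracket equals
$$\frac12\sum_jy_j\kappa_x(a_j,a_j,Ay)-\frac12G(\prec),\qquad\text{where } G(\prec)=\sum_{l\prec j}y_ly_j\Omega_{lj}(x).$$
The first sum is $O(|g|)=O(\varepsilon)$. Hence the replacement gains $r^2(G(\prec)/4+O(\varepsilon))$.

Take an order in which the pair found above is adjacent. Swapping the pair changes $G$ by at least $2\beta$, so some order has $|G|\ge\beta$. Reversing an order changes the sign of $G$. Thus some order gains at least $\varepsilon r^2$ when $\varepsilon$ is small.

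The replacement keeps both endpoints fixed, so it can be made in all $W$ windows at once. Lemma 1(i) and (ii) finish the proof. □

To apply the theorem, we need an estimate for the myopic play.

**Lemma 7.** *Suppose that the equilibrium $(x^*,y^*)$ is unique, and let $c_{\rm my}=\frac12\sum_jy_j^*q_j(x^*)$. The myopic play satisfies $\sum_t|x_t-x^*|=o(T)$ and*
$$U\le vT+K/\eta+c_{\rm my}\,\eta T+o(\eta T).$$

*Proof.* The piecewise linear function $\max_jx^\top a_j$ has the unique minimizer $x^*$. It is therefore at least $v+\alpha|x-x^*|$ for some $\alpha>0$. By Lemma 1(i) and (3),
$$\alpha\sum_t|x_t-x^*|\le U-vT=O(1/\eta+\eta T)=o(T).$$
Lemma 1(iii) now gives $R(N)=c_{\rm my}L+o(L)$. Apply Lemma 1(i) and (3) again. □

Call a family of plays *short-periodic* if, after $o(T)$ stages are removed at each end, it is periodic with period $o(1/\eta)$.

**Corollary 8.** *The following hold for almost every $A$.*

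(i) *If a short-periodic family has $U\ge V-o(\eta T)$, then for every $\delta>0$, only $o(T)$ stages have $\operatorname{dist}(x_t,\mathcal C)>2\delta$.*

(ii) *If $x^*$ is not pure, then the myopic play has $U\le V-\Omega(\eta T)$.*

*Proof.* Divide the horizon into $\Theta(L)$ windows of $\lfloor\varepsilon/\eta\rfloor$ stages, where $\varepsilon$ is as in Theorem 5 and $\varepsilon^2\le\delta$.

(i) The periodic part of the path lies within $o(1)$ of a line. Along a line, each $x_i(N)$ is log-concave, so it has total variation at most $2$. Hence all but $o(L)$ windows satisfy $|x_s-x_t|\le\varepsilon r$. By Theorem 5, only $o(L)$ of these are idle. The others stay within $2\delta$ of $\mathcal C$.

(ii) For almost every $A$, both $A$ and $A^\top$ are in general position, so the equilibrium is unique. If $x^*=(e_i+e_{i'})/2$ with $i\ne i'$, then by (1) two columns have the same sum $a_{ij}+a_{i'j}$. This happens only on a null set. We may thus take $\delta=\operatorname{dist}(x^*,\mathcal C)/2>0$.

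Since $|x_{t+1}-x_t|=O(\eta)$, a window that leaves the $\varepsilon r/2$-neighborhood of $x^*$ contributes $\Omega(1/\eta)$ to $\sum_t|x_t-x^*|$. By Lemma 7, all but $o(L)$ windows are idle. Apply Theorem 5. □

## 6 The Solution of Rock-Paper-Scissors

Order the rows as rock, scissors, paper, and the columns as paper, rock, scissors. Then $a_j=e_j-e_{j+1}$ with indices modulo $3$, and $v=K=0$. For $0\le u<1$, define
$$P(u)=\frac{1+u}{3+u}+\operatorname{artanh}u-\frac13\operatorname{artanh}\frac u3,\qquad \ell(u)=2\operatorname{artanh}u+\frac12\ln\frac{5-u^2}{2+2u}.$$
Differentiation gives
$$\ell'(u)=\frac{15+3u-3u^2+u^3}{2(1-u^2)(5-u^2)}>0,\qquad \frac{P'(u)}{\ell'(u)}=\frac{4(5-u^2)}{(3+u)^2(3-u)}. \tag{4}$$
The last ratio decreases from $20/27$ to $1/2$. Also, $\ell(u)\to\infty$ as $u\to1$, and
$$0.727<\frac{P(0)}{\ell(0)}=\frac2{3\ln(5/2)}<\frac{20}{27}. \tag{5}$$
Thus $P/\ell$ attains its maximum $\lambda$ at the unique $u^*$ where $P/\ell=P'/\ell'$. Numerically, $u^*\approx0.0495$ and $\lambda\approx0.72856$. The proofs use only the bound $\lambda>0.727$.

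**Theorem 9.** *In rock-paper-scissors,*
$$V=\frac\lambda2\,\eta T+O(1+\eta^2T).$$
*This is attained, up to the error term, by repeatedly following a loop of $6\ell(u^*)/\eta\approx3.20/\eta$ stages. The myopic play and all short-periodic plays earn at most $\frac13\eta T+o(\eta T)$.*

We first introduce coordinates on the chamber $x_1\ge x_2\ge x_3>0$. Put
$$p=\ln\frac{x_2}{x_3},\qquad H=p+\frac12\ln\frac{x_1}{x_2},\qquad u=\tanh\frac p2,\qquad\sigma=x_2+x_3 .$$
The chamber is $0\le p\le H$. On it, $x_2-x_3=\sigma u$ and $\sigma\le2/(3+u)$. The three columns act as
$$\partial_1=\partial_p,\qquad\partial_2=-2\partial_p-\tfrac32\partial_H,\qquad\partial_3=\partial_p+\tfrac32\partial_H,$$
and
$$\partial_p\sigma=\tfrac{3+u}2\,\sigma(1-\sigma),\qquad\partial_H\sigma=-2\sigma(1-\sigma). \tag{6}$$
Define
$$\sigma_*=\frac4{9-u^2},\qquad f=x_1-(x_1-x_2)(x_1-x_3)=\sigma_*-\frac{(\sigma-\sigma_*)^2}{\sigma_*}.$$
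From $q_j=x_j+x_{j+1}-(x_j-x_{j+1})^2$, we obtain
$$q_j-\partial_j(x_2-x_3)=\begin{cases}f,&j=1,3,\\ 2q_2,&j=2,\end{cases} \tag{7}$$
$$q_2=\sigma-\sigma^2u^2,\qquad q_1+q_2+q_3=2f+2q_2\le6\sigma-\tfrac92\sigma^2\le2. \tag{8}$$

For fixed $p$, the function $f$ is largest on the *ridge* $\sigma=\sigma_*$. The ridge is the curve $H=\ell(u)$, and $\sigma<\sigma_*$ exactly when $H>\ell(u)$.

Let $\Gamma_u$ be the following arc. It starts at $x=(5,2,2)/9$, where the ridge meets the wall $p=0$. It follows the ridge up to parameter $u$ by mixing columns 1 and 3. This is possible because $0<dH/dp<3/2$ on the ridge, by (4). It then uses column 1 until $x_1=x_2$.

Since $\dot p=1$ throughout, the length of $\Gamma_u$ is $\ell(u)$. By (7), the ridge part contributes $x_2-x_3+\int\sigma_*\,dp$ to $2R$. The final part contributes $x_1-x_2$, because $q_1=-\partial_1(x_1-x_2)$. In both expressions, $x$ is the point where the arc leaves the ridge. There we have
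$$x_1-x_3=\frac{1+u}{3+u},\qquad\int\sigma_*\,dp=\operatorname{artanh}u-\frac13\operatorname{artanh}\frac u3 .$$
Thus $2R(\Gamma_u)=P(u)$. The next lemma shows that no path has a better long-run rate than $\Gamma_{u^*}$.

**Lemma 10.** *Every path $N$ of length $L$ satisfies $2R(N)\le\lambda L+O(1)$.*

*Proof.* We construct a bounded potential $\psi(x)$ with $q_j+\partial_j\psi\le\lambda$ for all $j$. On the chamber, let
$$\hat f=\sigma_*-\frac{(\sigma-\sigma_*)_+^2}{\sigma_*},\qquad b(p)=\frac{2u}{3+u},\qquad D(p,H)=\int_0^p\big(\hat f(p',H)+b'(p')-\lambda\big)\,dp' .$$
The function $\hat f$ is $C^1$, and satisfies $\hat f\ge f$ and $\partial_H\hat f\ge0$. The number $b(p)$ is the value of $x_2-x_3$ on the wall $H=p$, and $b'(p)=3(1-u^2)/(3+u)^2$. Set
$$\psi=b(p)-\max(D,0)-(x_2-x_3).$$
This function is bounded, because $\hat f+b'\le\frac12+b'<\lambda$ for large $p$.

*Step 1: $\psi$ vanishes on both walls.* This is clear for $p=0$. For $p=H$, we need $D(H,H)\le0$.

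If $H=\ell(u)$ for some $u$, then $\hat f(\cdot,H)$ gives the values of $f$ along $\Gamma_u$. By (7), $D(H,H)=P(u)-\lambda\ell(u)\le0$.

If $H\le\ell(0)$, then $\hat f=f$ on the whole segment. In this case $D(H,H)=\phi(H)-\lambda H$, where $\phi(H)=(e^{2H}-1)/(e^{2H}+2)$. The function $\phi$ is first convex and then concave. So $H\phi'-\phi$ first increases from $0$ and then decreases. It is still positive at $\ell(0)$, by (5) and $\phi'(\ell(0))=20/27$. Hence $\phi(H)/H\le P(0)/\ell(0)\le\lambda$.

*Step 2: the region $D<0$.* We claim that $\hat f+b'$ decreases in $p$ for fixed $H$. The function $\hat f$ is nonincreasing in $\sigma$, and $\sigma$ increases with $p$. At fixed $\sigma$,
$$\frac{\partial}{\partial u}(\hat f+b')=\frac u2\max(\sigma,\sigma_*)^2-\frac{6(1+3u)}{(3+u)^3}\le\frac{2u}{(3+u)^2}-\frac{6(1+3u)}{(3+u)^3}<0 .$$
This proves the claim. Therefore $D<0$ implies $f+b'\le\lambda$, which by (7) is the required inequality for $j=1,3$.

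For $j=2$, note that $q_2$ increases in $\sigma$ up to $\sigma=2/(3+u)$. Hence
$$q_2+\partial_2\psi=2q_2-2b'\le\frac{2(3+2u-u^2)}{(3+u)^2}\le\frac23<\lambda .$$

*Step 3: the region $D\ge0$.* Here $\psi$ agrees with the $C^1$ function $\lambda p-\int_0^p\hat f\,dp'-(x_2-x_3)$. Put $I=\int_0^p\partial_H\hat f\,dp'\ge0$. For $j=1$ and $j=3$, the expression $q_j+\partial_j\psi$ equals $\lambda+f-\hat f$ and $\lambda+f-\hat f-\frac32I$, respectively. Both are at most $\lambda$.

For $j=2$, we need $2q_2+2\hat f+\frac32I\le3\lambda$. By (5), it is enough to show
$$2q_2+2\hat f+\tfrac32I\le2.18 . \tag{9}$$
If $\sigma\le\sigma_*$, the same holds at all smaller $p$, so $I=0$. Also $q_2,\hat f\le\frac12$, which gives (9).

Suppose that $\sigma>\sigma_*$, so that $\hat f=f$. By (6) and $\sigma_*\ge4/9$, we have throughout the chamber
$$\partial_H\hat f\le4\sigma(1-\sigma)\big(\tfrac94\sigma-1\big)_+\le\min\Big\{\tfrac12,\ 6\big(\sigma-\tfrac49\big)_+\partial_p\sigma\Big\}.$$
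Thus $I\le p/2$ and $I\le3(\sigma-\frac49)^2$.

- If $u\le1/10$, then $p<0.21$. By (8), the left side of (9) is at most $2+\frac34p<2.16$.
- If $u\ge1/10$, then $\sigma\le20/31$. By (8), the left side is at most $6\sigma-\frac92\sigma^2+\frac92(\sigma-\frac49)^2=2\sigma+\frac89<2.18$.

*Step 4: the other chambers.* For a permutation $\pi$ of the rows, set $\psi(\pi x)=\operatorname{sgn}(\pi)\psi(x)$. By Step 1, this defines a locally Lipschitz function on the open simplex. The map $a\mapsto\operatorname{sgn}(\pi)\pi a$ permutes the columns of $A$. The two signs cancel in the derivative of $\psi$, so the inequalities hold in all six chambers.

We have covered the open simplex by twelve regions. On each, $\psi$ agrees with a $C^1$ function that satisfies the three inequalities there. Two Lipschitz functions of time have equal derivatives almost everywhere on the set where they agree. Therefore
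$$\sum_jq_j\dot N_j+\frac{d}{d\tau}\psi(x(N))\le\lambda$$
almost everywhere along any path. Integration proves the lemma. □

*Proof of Theorem 9.* By (3), $\Phi\le0$. The upper bound thus follows from Lemmas 1(i) and 10.

For the lower bound, exchange rows 1 and 2 in $\Gamma_{u^*}$ and reverse time. The result is again a feasible arc, with the same length and reward. The two arcs together lead from $(5,2,2)/9$ to $(2,5,2)/9$. Their cyclic shifts complete a loop of length $6\ell(u^*)$ with $2R=6P(u^*)=6\lambda\ell(u^*)$.

Move from the uniform strategy to this loop, repeat it, and return to the uniform strategy. Spend any leftover length with $\dot N=(1,1,1)/3$. All but $O(1)$ of the length can be spent on the loop, and $\Phi(N(L))=0$ by (3). Lemma 1(ii) gives the required play.

The myopic bound is Lemma 7 with $c_{\rm my}=1/3$. Finally, consider short-periodic plays with $U\ge0$. By Lemma 1(iii), the action frequencies in a period tend to $1/3$. During one period, $x_t$ changes by $o(1)$. Hence (8) gives $R(N)\le L/3+o(L)$. □

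**Remark.** In the loop, Y plays paper, rock and scissors in turn, each for about $0.87/\eta$ stages. Between two such runs, Y interleaves the old and the new action for about $0.20/\eta$ stages.

## 7 Large Random Games

For entries in $[-1,1]$, every variance is at most $1$, so $c(A)\le1/2$. Gravin et al. [10] reached this rate with losses designed to alternate between two leading experts. We show that a large random game allows the same rate, although Y must use its columns with the equilibrium frequencies.

**Theorem 11.** *Let $A$ be an $n\times n$ matrix with independent entries. Suppose that they have a common symmetric density on $[-1,1]$, with variance $\nu$ and with $\pm1$ in its support. As $n\to\infty$,*
$$c(A)\to\frac12\quad\text{and}\quad c_{\rm my}\to\frac\nu2\quad\text{in probability},$$
*and $K\le2\ln\ln n$ with probability tending to one.*

For the standard rate $\eta=\sqrt{2\ln n/T}$, Theorem 2 then gives
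$$\lim_{T\to\infty}\frac{V-vT}{\sqrt T}=(1+o(1))\sqrt{\frac{\ln n}2},$$
where $o(1)$ tends to zero in probability as $n\to\infty$. The myopic play obtains at most a fraction $\nu+o(1)$ of this amount. For uniform entries, $\nu=1/3$.

*Proof.* Almost surely, $A$ and $A^\top$ are in general position and all square submatrices are nonsingular. The equilibrium is then unique, and by (1) its two supports have equal size.

*Step 1: the equilibrium is spread out.* Let $\mu$ be the largest absolute value of a row mean or a column mean. Hoeffding's inequality gives $\mathbb E\mu=O(\sqrt{\ln n/n})$. Comparison with the uniform strategies gives $|v|\le\mu$. The entries of $Ay^*$ are at least $v$ and have mean at most $\mu$, so $|Ay^*|/n\le3\mu$.

Write $A_i$ for row $i$, and let $\epsilon_i$ be independent random signs. The symmetrization and contraction inequalities [14] give
$$\mathbb E\sup_{y\in\mathcal Y}\Big|\frac1n\sum_i\big(|A_iy|-\mathbb E|A_iy|\big)\Big|\le4\,\mathbb E\sup_{y\in\mathcal Y}\Big|\frac1n\sum_i\epsilon_iA_iy\Big|\le4\,\mathbb E\mu .$$
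For fixed $y$, we have $\mathbb E(A_iy)^2=\nu\|y\|_2^2$ and $\mathbb E(A_iy)^4\le3\|y\|_2^4$. By Hölder's inequality, $\mathbb E|A_iy|\ge\sqrt{\nu^3/3}\,\|y\|_2$. Hence $\mathbb E\|y^*\|_2=O(\sqrt{\ln n/n})$, and the same holds for $x^*$. With probability tending to one,
$$\|x^*\|_2,\ \|y^*\|_2\le(\ln n)/\sqrt n. \tag{10}$$

Jensen's inequality now gives $K\le\ln(n\|x^*\|_2^2)\le2\ln\ln n$. Moreover, $2c_{\rm my}=\sum_{i,j}x_i^*a_{ij}^2y_j^*-v^2$. An $n\times n$ matrix with independent centered entries bounded by $1$ has operator norm $O(\sqrt n)$ with probability tending to one [18, Theorem 4.4.5]. Applying this to $(a_{ij}^2-\nu)$ and using (10) gives $2c_{\rm my}\to\nu$.

*Step 2: there are unused rows.* Let $I,J$ be the equilibrium supports, of size $k$. All entries of $A_{I,J}^{-1}\mathbf 1$ have the same strict sign. For fixed $I,J$, this event has probability at most $2^{1-k}$, because negating a column negates exactly one entry. For fixed $M$,
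$$\sum_{k>n-2M}\binom nk^22^{1-k}\to0 .$$
So, with probability tending to one, some set $Q$ of $2M$ rows avoids $I$.

*Step 3: concentration.* For any set $Q$ of $2M$ rows, let $\xi_j$ be the restriction of column $j$ to $Q$. Let $y^Q$ be the optimal strategy of Y after the rows in $Q$ are deleted. It is almost surely unique, and it is independent of the $\xi_j$. If $Q$ avoids $I$, then $y^Q=y^*$.

Fix a bounded measurable function $\varphi$. Condition on the rows outside $Q$, and suppose that $\|y^Q\|_2\le(\ln n)/\sqrt n$. Consider the sums
$$\sum_jy_j^Q\varphi(\xi_j)\qquad\text{and}\qquad\sum_ja_{ij}y_j^Q\varphi(\xi_j)\quad(i\notin Q).$$
By Hoeffding's inequality, each deviates from its mean by more than $n^{-1/4}$ with probability $e^{-\Omega(\sqrt n/\ln^2n)}$. This permits a union bound over all $Q$, all $i$, and any fixed finite family of functions.

Now take $Q$ from Step 2 and label its rows $1,\dots,2M$. For $0\le\varphi\le1$, put $z[\varphi]_j=y_j^*\varphi(\xi_j)$. Write $\xi=(\xi^1,\dots,\xi^{2M})$ for a vector of independent entries. With probability tending to one,
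$$|z[\varphi]|=\mathbb E\varphi+o(1),\qquad(Az[\varphi])_i\ \begin{cases}=\mathbb E[\varphi(\xi)\xi^i]+o(1),&i\in Q,\\ \ge-o(1),&i\notin Q,\end{cases} \tag{11}$$
uniformly in $i$. The last bound uses $(Ay^*)_i\ge v\to0$.

*Step 4: the schedule.* Fix $\varepsilon\in(0,1/2)$. Let $E_p$ be the event that $p$ is the first index with $|\xi^{2p-1}-\xi^{2p}|\ge2-2\varepsilon$. Split it into $E_p^+$ and $E_p^-$ by the sign of the difference. These events have positive probability. Choose $M$, independently of $n$, so that $\sum_{p\le M}\Pr(E_p)\ge1-\varepsilon$.

With $\theta=\varepsilon/(4M+2)$ and $\alpha,\beta\in[0,1]$, define
$$\varphi_p^{\alpha,\beta}=\theta\big(4p-\xi^{2p-1}-\xi^{2p}\big)+(1-\varepsilon)\big(\mathbf 1_{E_1\cup\dots\cup E_{p-1}}+\alpha\mathbf 1_{E_p^+}+\beta\mathbf 1_{E_p^-}\big).$$
These functions take values in $(0,1]$ and satisfy $\varphi_p^{1,1}\le\varphi_{p+1}^{0,0}$. They are affine in $(\alpha,\beta)$, so (11) holds uniformly for them.

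Each $E_p$ is invariant under $\xi\mapsto-\xi$. Therefore $\mathbb E[\varphi_p^{\alpha,\alpha}\xi^i]$ equals $-\theta\nu$ for $i\in S_p=\{2p-1,2p\}$, and $0$ for the other $i\in Q$. At $z[\varphi_p^{\alpha,\beta}]$, the two rows of $S_p$ differ by $m_p(\alpha-\beta)+o(1)$, for a constant $m_p>0$. We can thus choose $\beta_0=\varepsilon+o(1)$ and $\beta_1=1-\varepsilon+o(1)$ so that both
$$z_p=z[\varphi_p^{\varepsilon,\beta_0}]\qquad\text{and}\qquad z_p+d_p=z[\varphi_p^{1-\varepsilon,\beta_1}]$$
tie $S_p$. By (11), $B=S_p$ at both points.

Let $\gamma_p$ be the segment from $0$ to $d_p$, and let $w_p=1$. These phases form a schedule ending below $y^*$. Along $\gamma_p$, we have $x^{S_p}=(\frac12,\frac12)$, and every column used has variance at least $(1-\varepsilon)^2$. Hence
$$c(A)\ge\frac{(1-\varepsilon)^2}2\sum_p|d_p|\ge\frac12(1-\varepsilon)^4(1-2\varepsilon)-o(1).$$
Since $\varepsilon$ is arbitrary, $c(A)\to1/2$. □

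## 8 Conclusion and Future Work

We have determined the optimal payoff against Hedge to the order of the regret in every nondegenerate zero-sum game. It is approached by finitely many phases, each of which repeats a loop. The short optimal cycles of $2\times2$ games rely on the vanishing of third central moments at $(\frac12,\frac12)$. At a generic mixture of three or more actions, reordering the actions is profitable.

Several questions remain open. Theorem 2 does not cover degenerate games, and it gives neither a rate for the error term nor an efficient algorithm for $c(A)$. We also do not know when the supremum defining $c(A)$ can be approached with loops of bounded length. Finally, it would be interesting to find the counterpart of Theorem 5 for other algorithms, such as regret matching.
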